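\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pk}{\pmb{k}}
\newcommand{\px}{\pmb{x}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large\bf A short proof of the stability of the Jacobi least squares estimator\\
on an ANOVA type polynomial space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}---
In this work, we give a short proof of the stability theorem of Jebalia and Karoui
for least squares regression with multivariate Jacobi polynomials and Beta
distributed sampling points. No matrix concentration theorem is quoted, and neither
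the Golden--Thompson inequality nor any substitute trace inequality is needed.
We expand a matrix exponential into products of independent matrices, and we place a
conditional expectation beside the first and the last occurrence of each matrix.
Each product is then bounded by the product of the norms of its factors, and what
remains is the scalar proof of Bennett's inequality. The theorem is obtained for all
values of the parameters, with an exponent that is larger by a factor of at least
$2^m$, where $m$ is the interaction order. The $L^2$-risk bound of the same authors
follows as well.

\section{Introduction}

In this work, we revisit the stability of a polynomial estimator for the
non-parametric (NP) regression problem
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The points $X_i\in[-1,1]^d$ are i.i.d., with density proportional to
$\prod_{j=1}^d(1-x_j^2)^\alpha$ for some $\alpha\ge-\frac12$. The errors
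$\varepsilon_i$ are i.i.d., independent of the points, with mean zero and variance
$\sigma^2$. Jebalia and Karoui \cite{JK} fit $f$ by least squares in the space
spanned by the monomials of total degree at most $N$ that involve at most $m$
variables. Let $M$ be the dimension of this space, and let $G$ be the empirical Gram
matrix of its Jacobi basis, normalized so that $\E G=I_M$. Their main result
\cite[Theorem~1]{JK} bounds the condition number
$\kappa_2(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$: for $0<\delta<1$,
\begin{equation}\label{target}
\PP\Big(\kappa_2(G)\le\frac{1+\delta}{1-\delta}\Big)
\ge 1-2M\exp\Big(-\frac{\delta^2n}{3D^{2m}M}\Big),
\end{equation}
where
\begin{equation}\label{defD}
D=D(N,\alpha)=
\begin{cases}
\pi^{3/4}N^{\alpha+1/2}e^{\alpha+3/4}&\text{if }\alpha>-\frac12,\\
2&\text{if }\alpha=-\frac12.
\end{cases}
\end{equation}

A similar result for tensor product spaces is given in \cite{BDK}. For an arbitrary
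orthonormal system, the corresponding statement is due to Cohen, Davenport and
Leviatan \cite[Theorem~1]{CDL}, and it yields \eqref{target} once the basis functions
are bounded. All three papers leave the main difficulty to the matrix Chernoff
theorem. The usual proofs of that theorem rest on the Golden--Thompson inequality,
see \cite{AW} and also \cite{Oliveira}, or on Lieb's concavity theorem, see
\cite{Tropp1} and the recent survey \cite{Tropp3}. More elementary routes to matrix
concentration are known. The one in \cite{MJCFT} combines an exchangeable pair, a
mean value trace inequality, a bound on a conditional variance and a differential
inequality. The one in \cite{Tropp2} bounds the expected norm through symmetrization
and a matrix Khintchine inequality.

Here, this machinery is replaced by Lemma~\ref{words}, whose proof uses that a
conditional expectation is an orthogonal projection and that
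$\|AB\|\le\|A\|\,\|B\|$. The lemma has three close relatives. Haagerup and
Thorbj\o rnsen \cite{HT} bound the sums of products with paired indices that arise in
Gaussian moments by factoring them on a larger Hilbert space. Boedihardjo
\cite{Boedihardjo} compares products of independent positive semidefinite matrices
with scalar moments, one product at a time, by means of the Schatten--H\"older and
Araki--Lieb--Thirring inequalities; this controls the largest eigenvalue. Recently,
Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} derived matrix
concentration inequalities by treating a random matrix as a multiplication operator,
realized on a Fock space and truncated according to the degree. Thus neither the
operator point of view nor the comparison with scalar moments is ours, and the
resulting tail bound, Proposition~\ref{gram}, is known from \cite{CDL}. Our
contribution is the proof. By inserting conditional expectations into each product
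of centered matrices, it reaches both ends of the spectrum at once, with the constant
required in \eqref{target}, and with no decomposition into degrees. The estimate for
the Jacobi polynomials is also shortened: a finite product replaces the Stirling type
computations of \cite[Lemma~2 and Proposition~1]{JK}.

The plan is the following. Section 2 contains the probabilistic argument and the
bound for the Jacobi polynomials. Section 3 describes the polynomial space. In
Section 4, we prove \eqref{target}. In Section 5, we deduce the risk bound
\cite[Theorem~2]{JK}. The Sobolev approximation estimates of \cite{JK} are a separate
matter and are not considered here.

\section{Probabilistic preliminaries and an estimate for Jacobi polynomials}

In this section, we prove the two ingredients of the stability theorem. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms and $\preccurlyeq$
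for the semidefinite order.

\subsection{Probabilistic preliminaries}

\begin{lemma}\label{words}
Let $Z_1,\dots,Z_n$ be independent real symmetric $M\times M$ random matrices with
\[
\E Z_i=0,\qquad \|Z_i\|\le1,\qquad \E Z_i^2\preccurlyeq sI_M .
\]
Put $c_0=1$, $c_1=0$ and $c_r=s$ for $r\ge2$. If $W=Z_{i_1}\cdots Z_{i_\ell}$ is a
product in which each index $i$ occurs $r_i$ times, then
\[
|\E\tr W|\le M\,c_{r_1}\cdots c_{r_n}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of square integrable $\R^M$-valued functions of
$(Z_1,\dots,Z_n)$, with $\langle g,h\rangle=\E[g^Th]$. Each $Z_i$ acts on
$\mathcal H$ by multiplication, as a self-adjoint operator of norm at most $1$. Let
$Q_i$ be the orthogonal projection that integrates out the $i$-th variable. It fixes
the constant functions, and it commutes with $Q_j$ and $Z_j$ for $j\ne i$. Since
$Q_ig$ is independent of $Z_i$, we have
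\[
Q_iZ_iQ_ig=(\E Z_i)\,Q_ig=0,\qquad
\E|Z_iQ_ig|^2=\E\big[(Q_ig)^T(\E Z_i^2)\,Q_ig\big]\le s\,\E|g|^2 .
\]
As $Q_iZ_i$ is the adjoint of $Z_iQ_i$, this gives
\begin{equation}\label{blocks}
Q_iZ_iQ_i=0,\qquad \|Q_iZ_i\|=\|Z_iQ_i\|\le\sqrt s .
\end{equation}

Let $u\in\R^M$ be a unit vector, viewed as a constant function, so that
$\E[u^TWu]=\langle u,Wu\rangle$. For each index $i$ occurring in $W$, in turn, write
$Q_i$ at both ends of the product, and move the two copies inwards until each of them
meets a factor $Z_i$. Because $Q_iu=u$ and $Q_i$ commutes with everything that it
passes, the inner product does not change. For example,
\[
\langle u,\,Z_1Z_2Z_1Z_1Z_2\,u\rangle
=\langle u,\,(Q_1Z_1)(Q_2Z_2)\,Z_1\,(Z_1Q_1)(Z_2Q_2)\,u\rangle .
\]
If some $r_i$ equals $1$, the new product contains $Q_iZ_iQ_i=0$. Otherwise, by
\eqref{blocks}, each index that occurs contributes a first and a last factor of norm
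at most $\sqrt s$, and all the other factors have norm at most $1$. In both cases,
$|\E[u^TWu]|\le c_{r_1}\cdots c_{r_n}$. Summing over an orthonormal basis of $\R^M$
proves the lemma.
\end{proof}

From this point on, the order of the factors plays no role, and we can follow the
classical scalar argument. As in \cite{AW}, we apply it to the trace of the matrix
exponential.

\begin{proposition}\label{gram}
Let $V_1,\dots,V_n$ be independent random vectors in $\R^M$ with $\E[V_iV_i^T]=I_M$
and $|V_i|^2\le K$, and let $G=\frac1n\sum_{i=1}^nV_iV_i^T$. For $0<\delta<1$, each
of the events $\{\lambda_{\max}(G)\ge1+\delta\}$ and
$\{\lambda_{\min}(G)\le1-\delta\}$ has probability at most
$M\exp\big(-\frac{\delta^2n}{3K}\big)$.
\end{proposition}

\begin{proof}
Note that $K\ge\E|V_i|^2=M\ge1$. The matrices $Z_i=(V_iV_i^T-I_M)/K$ are centered,
their eigenvalues lie in $[-1/K,\,1-1/K]$, and
\[
\E Z_i^2=\frac{\E\big[|V_i|^2V_iV_i^T\big]-I_M}{K^2}\preccurlyeq\frac1K\,I_M .
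\]
So Lemma~\ref{words} applies with $s=1/K$. Let $S=\sum_iZ_i=\frac nK(G-I_M)$ and
$0\le t\le1$. Since $S$ is bounded, the series of $e^{\pm tS}$ can be integrated term
by term. The expansion of $S^\ell$ contains $\ell!/(r_1!\cdots r_n!)$ products with
given multiplicities $r_1+\dots+r_n=\ell$. Hence, for either sign,
\begin{equation}\label{mgf}
\E\tr e^{\pm tS}
\le M\sum_{r_1,\dots,r_n\ge0}\ \prod_{i=1}^n\frac{c_{r_i}t^{r_i}}{r_i!}
=M\Big(1+\frac{e^t-1-t}{K}\Big)^n
\le M\exp\Big(\frac{3nt^2}{4K}\Big),
\end{equation}
where we used $e^t-1-t\le(e-2)t^2\le\frac34t^2$. On the first event we have
$\tr e^{tS}\ge e^{tn\delta/K}$, and on the second one $\tr e^{-tS}\ge e^{tn\delta/K}$.
By Markov's inequality, each event has probability at most
$M\exp\big(\frac nK(\frac34t^2-t\delta)\big)$. Take $t=2\delta/3$.
\end{proof}

\subsection{An estimate for Jacobi polynomials}

Put $a=2\alpha+1\ge0$. Let $P_k=P_k^{(\alpha,\alpha)}$ be the Jacobi polynomial of
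degree $k$, and let $h_k=\int_{-1}^1P_k(x)^2(1-x^2)^\alpha dx$. We start from the
same textbook formulas as \cite{JK}, see
\cite[(4.1.1), (4.3.3) and Theorem~7.32.1]{Szego}: for $\alpha\ge-\frac12$ and $k\ge1$,
\begin{equation}\label{classical}
\max_{[-1,1]}|P_k|=\frac{\Gamma(k+\alpha+1)}{k!\,\Gamma(\alpha+1)},\qquad
h_k=\frac{2^a\,\Gamma(k+\alpha+1)^2}{(2k+a)\,k!\,\Gamma(k+a)},\qquad
h_0=\frac{2^a\,\Gamma(\alpha+1)^2}{\Gamma(a+1)} .
\end{equation}
The polynomials $p_k=\sqrt{h_0/h_k}\,P_k$ are orthonormal for the Beta probability
measure $d\mu=h_0^{-1}(1-x^2)^\alpha dx$ on $[-1,1]$. With this normalization
$p_0=1$, and $h_0$ never has to be estimated.

\begin{lemma}\label{jacobi}
For $\alpha\ge-\frac12$ and $k\ge1$, we have $\max_{[-1,1]}p_k^2\le2(ek)^a$.
\end{lemma}

\begin{proof}
By \eqref{classical} and the inequality $\sum_{j=1}^k1/j\le1+\ln k$,
\[
\max_{[-1,1]}p_k^2=\frac{(2k+a)\,\Gamma(k+a)}{k!\,\Gamma(a+1)}
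=\Big(2+\frac ak\Big)\prod_{j=1}^{k-1}\Big(1+\frac aj\Big)
\le2\prod_{j=1}^ke^{a/j}\le2(ek)^a. \qedhere
\]
\end{proof}

\section{The ANOVA type polynomial space}

In this section, we recall the space of \cite{JK}. For integers $N\ge1$ and
$1\le m\le d$, let $\Lambda$ be the set of all $\pk\in\mathbb N_0^d$ that have at most
$m$ non-zero entries and satisfy $k_1+\dots+k_d\le N$. Put
\[
\psi_{\pk}(\px)=\prod_{j=1}^dp_{k_j}(x_j),\qquad
\mathcal P_{N,m,d}=\operatorname{Span}\{\psi_{\pk}:\pk\in\Lambda\},\qquad
M=\#\Lambda .
\]
By Fubini's theorem, the $\psi_{\pk}$ are orthonormal for $\mu^{\otimes d}$, which is
the law of the $X_i$. The basis functions of \cite{JK} are the
$h_0^{-d/2}\psi_{\pk}$, and their $M_{N,m,d}$ is our $M$. We collect the basis in the
column vector $v(\px)=(\psi_{\pk}(\px))_{\pk\in\Lambda}\in\R^M$.

\section{Stability of the estimator}

In this section, we prove \eqref{target}. Let $V_i=v(X_i)$. The least squares
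estimator for \eqref{model} is $\widehat f(\px)=v(\px)^T\widehat C$, where
\begin{equation}\label{normal}
G\,\widehat C=\frac1n\sum_{i=1}^nY_iV_i,\qquad G=\frac1n\sum_{i=1}^nV_iV_i^T .
\end{equation}
This $G$ is exactly the matrix $G^{(\alpha)}_{N,n,m}$ of \cite{JK}. When it is
singular, we set $\kappa_2(G)=\infty$ and take for $\widehat C$ the solution of least
norm.

\begin{theorem}\label{stability}
Let $\alpha\ge-\frac12$, $n,N\ge1$, $1\le m\le d$ and $0<\delta<1$. Put
$K=\big(2(eN)^{2\alpha+1}\big)^mM$. Then
\begin{equation}\label{main}
\PP\Big(\kappa_2(G)\le\frac{1+\delta}{1-\delta}\Big)
\ge1-2M\exp\Big(-\frac{\delta^2n}{3K}\Big).
\end{equation}
Moreover, $K\le2^{-m}D^{2m}M$. In particular, \eqref{target} holds.
\end{theorem}

\begin{proof}
Orthonormality means that $\E[V_iV_i^T]=I_M$. Each $\psi_{\pk}$ has at most $m$
factors other than $p_0=1$, and these have degree at most $N$. So $|V_i|^2\le K$ by
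Lemma~\ref{jacobi}. By Proposition~\ref{gram}, the spectrum of $G$ lies in
$[1-\delta,1+\delta]$ outside an event of probability at most
$2M\exp(-\delta^2n/(3K))$, which proves \eqref{main}. Finally, by \eqref{defD}, the
ratio $D^2/(eN)^{2\alpha+1}$ equals $4$ if $\alpha=-\frac12$, and
$\pi^{3/2}e^{1/2}>4$ otherwise. Hence $2(eN)^{2\alpha+1}\le D^2/2$.
\end{proof}

\begin{remark}
The method loses nothing with respect to \cite[Theorem~1]{CDL}. If the last step of
\eqref{mgf} is replaced by the bound $M\exp\big(\frac nK(e^t-1-t)\big)$, then the
choice $t=\ln(1+\delta)$ gives their estimate
\[
\PP\big(\|G-I_M\|>\delta\big)
\le2M\exp\Big(-\frac nK\big((1+\delta)\ln(1+\delta)-\delta\big)\Big).
\]
\end{remark}

\section{$L^2$-risk error of the estimator}

In this last section, we check that the risk bound \cite[Theorem~2]{JK} also follows
from Proposition~\ref{gram}. The deduction is the one of \cite{CDL}, which is also
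used in \cite{JK}. Assume that $|f|\le K_f$, and let $\widehat F$ be the truncation
of $\widehat f$ to $[-K_f,K_f]$. Let $\|\cdot\|_\mu$ be the norm of
$L^2(\mu^{\otimes d})$, so that the weighted norm of \cite{JK} is
$\|\cdot\|_\alpha=h_0^{d/2}\|\cdot\|_\mu$. Let $\Pi$ be the orthogonal projection
onto $\mathcal P_{N,m,d}$.

\begin{theorem}
Under the hypotheses of Theorem~\ref{stability}, and if $|f|\le K_f$, we have
\begin{align*}
\E\|f-\widehat F\|_\alpha^2\le{}&
4K_f^2\,h_0^d\,M\exp\Big(-\frac{\delta^2n}{2D^{2m}M}\Big)\\
&+\frac{M}{n(1-\delta)^2}\Big(D^{2m}\|f-\Pi f\|_\alpha^2+\sigma^2h_0^d\Big)
+\|f-\Pi f\|_\alpha^2 .
\end{align*}
\end{theorem}

\begin{proof}
Write $\Pi f=v^TC$ and $g=f-\Pi f$. By \eqref{model} and \eqref{normal},
\[
G(\widehat C-C)=b,\qquad b=\frac1n\sum_{i=1}^n\big(g(X_i)+\varepsilon_i\big)V_i .
\]
The terms of this sum are i.i.d., and they are centered because $g$ is orthogonal to
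$\mathcal P_{N,m,d}$. Therefore
\[
\E|b|^2=\frac1n\,\E\big[(g(X_1)^2+\sigma^2)\,|V_1|^2\big]
\le\frac{K\|g\|_\mu^2+M\sigma^2}{n}.
\]
Truncation does not increase the pointwise error. So, when
$\lambda_{\min}(G)>1-\delta$,
\[
\|f-\widehat F\|_\mu^2\le\|f-\widehat f\|_\mu^2=\|g\|_\mu^2+|\widehat C-C|^2
\le\|g\|_\mu^2+\frac{|b|^2}{(1-\delta)^2}.
\]
On the complementary event, we use $\|f-\widehat F\|_\mu^2\le4K_f^2$ and
Proposition~\ref{gram}. Altogether,
\[
\E\|f-\widehat F\|_\mu^2\le4K_f^2M\exp\Big(-\frac{\delta^2n}{3K}\Big)
+\frac{K\|g\|_\mu^2+M\sigma^2}{n(1-\delta)^2}+\|g\|_\mu^2 .
\]
It remains to multiply by $h_0^d$ and to use $K\le\frac12D^{2m}M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via
quantum channels, \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.

\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and
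R. Wang, Matrix concentration and equivalent operators on Fock spaces,
arXiv:2610.01982 (2026).

\bibitem{BDK} A. BenSaber, S. Dabo-Niang and A. Karoui, Multivariate nonparametric
regression by least squares Jacobi polynomials approximations,
arXiv:2202.01283 (2022).

\bibitem{Boedihardjo} M. T. Boedihardjo, Maximum moments of sum of independent
random matrices, arXiv:1510.01623 (2015).

\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and
accuracy of least squares approximations, \emph{Found. Comput. Math.} 13 (2013),
819--834. We refer to the corrected version, arXiv:1111.4422.

\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen, Random matrices and $K$-theory for
exact $C^*$-algebras, \emph{Doc. Math.} 4 (1999), 341--450.

\bibitem{JK} M. Jebalia and A. Karoui, A stable Jacobi polynomials based least
squares regression estimator associated with an ANOVA decomposition model,
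arXiv:2208.02891 (2022).

\bibitem{MJCFT} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp,
Matrix concentration inequalities via the method of exchangeable pairs,
\emph{Ann. Probab.} 42 (2014), 906--945.

\bibitem{Oliveira} R. I. Oliveira, Sums of random Hermitian matrices and an
inequality by Rudelson, \emph{Electron. Commun. Probab.} 15 (2010), 203--212.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math.
Soc. Colloq. Publ. 23, Providence, RI, 1975.

\bibitem{Tropp1} J. A. Tropp, User-friendly tail bounds for sums of random matrices,
\emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{Tropp2} J. A. Tropp, The expected norm of a sum of independent random
matrices: an elementary approach, arXiv:1506.04711 (2015).

\bibitem{Tropp3} J. A. Tropp, Applied random matrix theory, arXiv:2604.27119 (2026).

\end{thebibliography}

\end{document}
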